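# Certifying path-specific harm: How far Makarov bounds can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction negatively affected (FNA) is the share of individuals whom a treatment leaves worse off. Yan, Frauen, Schröder and Feuerriegel recently introduced a direct and an indirect FNA and gave covariate-assisted Makarov bounds for both. Under the structural model of the mediation diagram, the identified set can be much smaller: the Makarov interval for the indirect FNA can be $[0,1]$ while the identified set is arbitrarily short. We prove that, with a continuous mediator, none of this gain can be certified from data. At every sample size and every data distribution, a confidence bound for the indirect or total FNA that is valid without an outcome model must also cover the Makarov bound. This holds even if the treatment and mediator laws are known. More generally, we (i) show that, with a continuous mediator or covariate, the exact limits of such inference are the convex and concave envelopes of the sharp bounds, and (ii) show that these envelopes lie within $O(\rho\log(1/\rho))$ of the Makarov bounds, where $\rho$ is the largest atom of the mediator. This is tight up to the logarithm. For the direct FNA, by contrast, the sharp bounds can be certified in full.

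## 1 Introduction

A finding that a treatment harms some individuals carries more weight if it does not depend on the analyst's outcome model. For total harm, such findings come at no cost in identifying power. In a randomised trial, there are confidence bounds for the FNA that stay valid under any outcome model and approach the sharp bounds under a good one [2, 3].

Yan et al. [1] extend the FNA to the direct and indirect pathways through a mediator. Their bounds are the best possible given the conditional laws of the two nested potential outcomes being compared. The data contain more than these two laws, because they also show how the outcome varies with the mediator. We ask how much of this extra information can be used.

**Illustrative example.** Consider a programme that moves people between environments. Without it, people live in environments where the outcome is a lottery. With it, they live in environments that each nearly fix the outcome. The overall outcome distribution is the same in both cases, so the Makarov bounds say nothing. Yet about half of the people are harmed, because each trades an independent lottery for a fixed value (Example 3.1).

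*Why certifiable rather than sharp bounds?* This conclusion needs the lotteries to be real. If no two people in the sample share an environment, a lottery looks exactly like an outcome that is fixed by fine details of the environment. In that case the programme could move everyone to an equally good place and harm almost nobody. The two situations have different population laws, but a finite sample cannot rule out the second.

**Our framework:** We study confidence bounds that are valid for all outcome mechanisms. We make their task as easy as possible by assuming independent errors and revealing the laws of the covariates, treatment and mediator. We then determine the tightest values that such bounds can reach.

**Contributions:** ① With a continuous mediator, the bounds of [1] for the indirect and total FNA cannot be improved at any distribution, although they are not the identified set. ② With a finite mediator and a continuous covariate, we characterise the exact limit and determine the largest possible improvement up to a logarithm. ③ We show what remains of the barrier under pointwise asymptotic validity, for fully discrete data, and under smoothness.

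## 2 Related Work

• **Bounds on harm.** Makarov bounds [4, 5] were applied to treatment effects, with covariates, in [6]. Kallus [2] and Ji, Lei and Spector [3] combine sharpness with validity under a wrong outcome model. Yan et al. [1] develop efficient inference for path-specific Makarov bounds. ⇒ *We show that sharpness and this kind of validity are incompatible for indirect harm.*

• **Mediator-assisted bounds.** Discrete mediators tighten bounds on probabilities of causation [8, 9, 10]. The closest work is by Tofighi [7], who studies a tie-adjusted version of the indirect comparison. For finite supports, he characterises its identified sets by nested transport and bilinear programs, and shows that they can be strictly smaller than the marginal bounds. For the additive Gaussian model, he shows that the marginal bounds can be approached. ⇒ *These results describe what the population law identifies. We prove limits on every procedure that sees a sample.*

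• **Limits of distribution-free inference.** The role of convex hulls in testing goes back to Kraft and Le Cam [12]; see [13] for one-sided inference. We take the device of freezing noise into the regression function from Robins and Ritov [14] and Barber [15]. Lee and Barber [16] found the related square-root threshold in the support size for regression. A similar effect makes the empirical measure inconsistent in nested transport [17]. We also use a category argument in the style of [18], the perturbations of [19, 20], and iterated rounding in the style of [22, 23]. ⇒ *These tools are known. The new step is to compute the convex hull of the mediation model and show that its boundary is the Makarov bound.*

**Research gap.** We know of no earlier result that limits how far any valid procedure can improve on Makarov bounds by using a mediator.

## 3 Problem setup

**Notation.** Write $[N]=\{1,\dots,N\}$, and let $\mathrm{TV}$ denote total variation distance. We identify a law on the line with its CDF and define
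$$
\ell(F,G)=\sup_{t\in\mathbb R}\{F(t)-G(t)\},\qquad u(F,G)=1-\sup_{t\in\mathbb R}\{G(t)-F(t-)\}.
$$
These are the infimum and supremum of $\Pr(U<V)$ over couplings of $U\sim F$ and $V\sim G$ (Lemma A.1).

**Observed data.** We observe $n$ i.i.d. copies of $O=(X,A,M,Y)$. The covariates $X$ and the mediator $M$ are Euclidean, and $A\in\{0,1\}$. The FNA is invariant under strictly increasing maps of the outcome, so we take $Y\in[0,1]$.

The *design* consists of the covariate law $P_X$, the propensities $\pi_a(x)$ and the mediator laws $g_a(\cdot\mid x)$. It is fixed and known. We assume overlap: $\pi_a\ge1/\Lambda$ and $g_a\le\Lambda g_{a'}$ for all $a,a'$. The mediator is called *continuous* if no $g_a(\cdot\mid x)$ has atoms.

The law of $Y$ given $(A,M,X)=(a,m,x)$ is $Q_{a,m,x}$. We assume only that it has a density with respect to a fixed $\sigma$-finite measure $\nu$, such as Lebesgue measure or counting measure on $\{0,1\}$. Let $\mathcal P$ be the convex set of the resulting observed laws.

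**Nested potential outcomes.** A *structural model* $S$ specifies
$$
M(a)=\phi(a,X,\varepsilon_M),\qquad Y(a,m)=\psi(a,m,X,\varepsilon_Y).
$$
Here $\phi,\psi$ are measurable, the errors are uniform on $(0,1)$, and $(X,A)$, $\varepsilon_M$, $\varepsilon_Y$ are independent [11]. We observe $M=M(A)$ and $Y=Y(A,M)$. Let $\mathcal S$ contain the models whose observed law $P_S$ is in $\mathcal P$.

These models satisfy the sequential ignorability assumption of [1]. Our impossibility results therefore also apply to procedures that are valid under that weaker assumption, and to procedures that do not know the design.

> **Direct, indirect and total FNA [1].** Let $\theta(S)=\Pr(U<V)$, where
>
> - direct: $U=Y(1,M(0))$ and $V=Y(0,M(0))$;
> - indirect: $U=Y(1,M(1))$ and $V=Y(1,M(0))$;
> - total: $U=Y(1,M(1))$ and $V=Y(0,M(0))$.

Given $X=x$, the outcome $Y(a,M(a'))$ has law $\int Q_{a,m,x}\,g_{a'}(dm\mid x)$. This identifies the conditional CDFs $F_{U\mid X}$ and $F_{V\mid X}$. The *Makarov bounds* of [1], with left limits to allow ties, are
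$$
\underline\theta_{\rm mak}(P)=\mathbb E\,\ell(F_{U\mid X},F_{V\mid X}),\qquad \overline\theta_{\rm mak}(P)=\mathbb E\,u(F_{U\mid X},F_{V\mid X}).
$$
The *sharp bounds* $\underline\theta_{\rm sharp}(P)$ and $\overline\theta_{\rm sharp}(P)$ are the infimum and supremum of $\theta(S)$ over $S\in\mathcal S$ with $P_S=P$. In [1], the word "sharp" refers instead to all couplings of the two marginals.

**Example 3.1 (Trivial Makarov bounds with a nearly identified FNA).** Fix an integer $L\ge2$ and let $M=(T,Z)$. Under $g_a$, the variable $Z$ is uniform on $(0,1)$, and the independent bit $T$ equals $a$ with probability $1-1/L$. In both arms, $Y$ is uniform on $(0,1)$ if $T=0$, and uniform on $((k-1)/L,k/L)$ with $k=\lceil LZ\rceil$ if $T=1$. Nothing depends on $X$. All nested outcomes are uniform, so the Makarov interval for the indirect FNA is $[0,1]$.

Take any structural model with this law and condition on $(X,M(0),M(1))$. Outside an event of probability at most $2/L$, we have $T(0)=0$ and $T(1)=1$. Then $V$ is uniform on $(0,1)$, and $U$ is within $1/(2L)$ of $\bar Z=(\lceil LZ(1)\rceil-\frac12)/L$. So the conditional probability of harm is within $1/(2L)$ of $1-\bar Z$. Since $\mathbb E\bar Z=1/2$,
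$$
|\theta(S)-1/2|\le 5/(2L).
$$

**Objective.** Fix $\alpha\in(0,1)$. A statistic $\underline C$, possibly randomised, is a *model-agnostic lower bound* if
$$
P_S^n\{\underline C\le\theta(S)\}\ge1-\alpha\quad\text{for all }S\in\mathcal S. \tag{1}
$$
Model-agnostic upper bounds $\overline C$ are defined in the same way. We want to know how far such bounds can move inside the Makarov interval.

## 4 Certifiable bounds for path-specific FNA

We define the candidate limits in Section 4.1 and evaluate them in Section 4.2. Section 5 shows that they are the limits of inference.

### 4.1 Envelopes of the sharp bounds

A *mixture for $P$* is a finite list of models $S_i\in\mathcal S$ with probability weights $\lambda_i$ such that $\sum_i\lambda_iP_{S_i}=P$. Its *value* is $\sum_i\lambda_i\theta(S_i)$.

> **Certifiable bounds.** The bounds $\underline\theta_{\rm cert}(P)$ and $\overline\theta_{\rm cert}(P)$ are the infimum and supremum of the values of mixtures for $P$.

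Thus $\underline\theta_{\rm cert}$ is the convex envelope of $\underline\theta_{\rm sharp}$, and $\overline\theta_{\rm cert}$ is the concave envelope of $\overline\theta_{\rm sharp}$. Because $\ell$ is convex and $u$ is concave,
$$
\underline\theta_{\rm mak}\le\underline\theta_{\rm cert}\le\underline\theta_{\rm sharp}\le\overline\theta_{\rm sharp}\le\overline\theta_{\rm cert}\le\overline\theta_{\rm mak}. \tag{2}
$$
A mixture need not behave like a single structural model. Its index can affect both the outcome mechanism and the way in which $M(0)$ is paired with $M(1)$.

### 4.2 Derivation of the certifiable bounds

**Theorem 4.1 (Certifiable bounds).** *Let $P\in\mathcal P$.*

*(a) If the mediator is continuous, then for the indirect and the total FNA,*
$$
\underline\theta_{\rm cert}=\underline\theta_{\rm mak},\qquad\overline\theta_{\rm cert}=\overline\theta_{\rm mak}.
$$

*(b) If the mediator takes finitely many values, let $\rho(x)=\max_{a,m}g_a(m\mid x)$. For the indirect and the total FNA, each certifiable bound differs from the corresponding Makarov bound by at most*
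$$
16\,\mathbb E\big[\rho(X)\log_2\big(8/\rho(X)\big)\big].
$$
*For every $K\ge2$, there is a law with $\rho\equiv1/K$ at which the two upper bounds for the indirect FNA differ by at least $1/K$.*

*(c) For the direct FNA and any mediator, the certifiable and sharp bounds agree. They equal*
$$
\mathbb E\!\int\ell(Q_{1,m,X},Q_{0,m,X})\,g_0(dm\mid X)\quad\text{and}\quad\mathbb E\!\int u(Q_{1,m,X},Q_{0,m,X})\,g_0(dm\mid X).
$$
*The certifiable and sharp bounds also agree for the indirect FNA with a binary mediator.*

*Proof.* See Appendix A. ∎

For (a) and (b), each component of the mixture confines $Y(a,m)$ to a narrow quantile band chosen for the value $m$. The mediator then nearly determines the outcome, so a pairing of mediator values can imitate any coupling of $U$ and $V$. It remains to choose the bands without distorting the laws of $U$ and $V$. This is a discrepancy problem, and its error is governed by the largest atom.

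The formula in (c) is the usual conditioning argument [6], with $M(0)$ as an extra covariate. We include it for contrast. Both outcomes in the direct comparison share one mediator value, so no pairing is involved.

## 5 Limits of inference

**Motivation: from mixtures to single models.** Condition (1) concerns only single models. However, a single model can use different components of a mixture on different small cells of the covariate or mediator space. Until two observations share a cell, a random choice of this kind produces the same data as $P$.

### 5.1 The exact limit of model-agnostic inference

**Theorem 5.1 (Lower bound and attainability).** *Consider any of the three FNAs.*

*(a) Suppose that the mediator is continuous or that $P_X$ has no atoms. For every $n$, all model-agnostic bounds $\underline C,\overline C$, and every $P\in\mathcal P$,*
$$
P^n\{\underline C\le\underline\theta_{\rm cert}(P)\}\ge1-\alpha,\qquad P^n\{\overline C\ge\overline\theta_{\rm cert}(P)\}\ge1-\alpha.
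$$

*(b) For every design, there are model-agnostic bounds $\underline C_n,\overline C_n$ that converge in probability to $\underline\theta_{\rm cert}(P),\overline\theta_{\rm cert}(P)$ under every $P\in\mathcal P$.*

*Proof.* See Appendix B. ∎

Together with Theorem 4.1(a), this gives our main conclusion.

> **Makarov bounds cannot be improved.** With a continuous mediator, every confidence interval for the indirect or total FNA that has coverage $1-\alpha$ over $\mathcal S$ contains the entire Makarov interval with probability at least $1-2\alpha$. This holds for every $n$ and every $P\in\mathcal P$.

The statement applies even to a procedure built with the true $P$ in mind. It also covers uniformly asymptotically valid procedures, by applying it at their exact level for each $n$.

**Remark 5.2.** The proof of this conclusion uses (1) only for models in which all $Y(a,m)$ are nondecreasing in one scalar error. If $Q_{0,m,x}=Q_{1,m,x}$, these models also have no direct effect. So the conclusion survives the assumptions of rank-preserving outcomes and of complete mediation.

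One might hope to escape by asking only for asymptotic coverage at each fixed law. Let
$$
\mathcal G=\{P\in\mathcal P:\underline\theta_{\rm cert}(P)<\underline\theta_{\rm sharp}(P)\}.
$$
By Lemma B.3, this set is open in total variation. For the indirect FNA and the design of Example 3.1 with $L>5$, it is nonempty.

**Theorem 5.3 (Pointwise validity).** *Suppose that $P_X$ has no atoms and that*
$$
\liminf_{n}P^n\{\underline C_n\le\underline\theta_{\rm sharp}(P)\}\ge1-\alpha\quad\text{for each }P\in\mathcal P.
$$
*Then $\underline C_n$ is inconsistent for $\underline\theta_{\rm sharp}(P)$ at every $P$ in an open dense subset of $\mathcal G$. The analogous statement holds for upper bounds.*

*Proof.* See Appendix B. ∎

### 5.2 The cost of passing the Makarov bounds

Theorem 5.1(a) does not cover fully discrete data or smoothness assumptions. We measure what these settings allow with a second example.

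**Example 5.4 (A binary outcome).** There are no covariates, and $\pi_1=1/2$. In both arms, $M=(T,Z)$ has the same law, with $T$ uniform on $\{0,1,2\}$ and independent of $Z$. The outcome is binary, with success probability $0$ if $T=0$ and $3/4$ otherwise. The Makarov interval for the indirect FNA is $[0,1/2]$. For both choices of $Z$ below, the sharp interval is $[0,1/3]$ (Appendix C).

**Theorem 5.5 (Sample sizes and rates).**

*(a) Let the mediator be finite, with all $g_a(m\mid x)\le\rho$. For the indirect and the total FNA, every model-agnostic $\underline C$, every $P\in\mathcal P$ and every $\eta>0$ satisfy*
$$
P^n\{\underline C\le\underline\theta_{\rm mak}(P)+\eta\}\ge1-\alpha-\tfrac12n^2\rho-8\sqrt\rho/\eta. \tag{3}
$$
*The analogous inequality holds for upper bounds.*

*(b) Let $P$ be the law in Example 5.4 with $Z$ uniform on an even number $N$ of points, so that $M$ has $K=3N$ levels. For $0<\eta\le1/6$, every model-agnostic upper bound for the indirect FNA satisfies*
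$$
P^n\{\overline C\ge\tfrac13+\eta\}\ge1-\alpha-\tfrac12\big(e^{96n^2\eta^4/K}-1\big)^{1/2}.
$$
*Conversely, let $P$ be any law with no covariates, $K$ mediator levels and a binary outcome. There is an absolute constant $c$ such that, if $n\ge c\Lambda^4\sqrt K\,\eta^{-2}\log(2/\alpha)$, some model-agnostic bounds, depending on $P$, are within $\eta$ of the sharp bounds with $P^n$-probability at least $1-\alpha$.*

*(c) Let $P$ be the law in Example 5.4 with $Z$ uniform on $[0,1]^d$, and let $s>0$. Require $\overline C$ to be valid only for models whose outcome regressions, as functions of $z$, differ from those of $P$ by at most $1$ in the Hölder norm of order $s$. For each $\beta>0$, there is $c=c(s,d,\beta)>0$ such that, for all $n$,*
$$
P^n\{\overline C\ge\tfrac13+c\,n^{-2s/(4s+d)}\}\ge1-\alpha-\beta.
$$

*Proof.* See Appendix C. ∎

With $K$ comparably likely levels, part (a) shows that a fixed improvement needs $n$ of order at least $\sqrt K$, at every law. Part (b) shows that, at the hardest fixed laws, certifying the sharp bounds to accuracy $\eta$ takes exactly order $\sqrt K/\eta^2$ observations. Part (c) shows that no finite degree of smoothness gives valid bounds within $O(n^{-1/2})$ of the sharp ones.

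## 6 Examples

We illustrate the results by exact calculation.

**Three laws with continuous mediators.** The table compares the three kinds of bounds. In the *parity law*, $M=(T,Z)$ consists of a fair bit and an independent uniform variable in both arms. The outcome is uniform on $(0,1/2)$ if $A=T$ and on $(1/2,1)$ otherwise.

| Law | Pathway | Makarov | Certifiable | Sharp |
|---|---|---|---|---|
| Example 3.1, $L=100$ | indirect | $[0,1]$ | $[0,1]$ | inside $[0.475,0.525]$ |
| Example 5.4, $Z$ continuous | indirect | $[0,1/2]$ | $[0,1/2]$ | $[0,1/3]$ |
| Parity law | direct | $[0,1]$ | $\{1/2\}$ | $\{1/2\}$ |

In the first row, every compatible model harms at least 47.5% of individuals through the mediator. Yet no level-$\alpha$ test of the hypothesis that at most 1% are harmed has power above $\alpha$, at any sample size.

**The simulation design of [1].** Here the mediator is binary and the outcome is continuous, so Theorem 4.1(c) applies. Its proof does not use uniform overlap. Fix $x$, and write $p_a=g_a(1\mid x)$, where $p_1>p_0$, and $u_x=u(Q_{1,1,x},Q_{1,0,x})$. The conditional Makarov upper bound for the indirect FNA is $1-(p_1-p_0)(1-u_x)$.

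In any structural model, let $\gamma\le\min(p_0,1-p_1)$ be the conditional probability that $(M(0),M(1))=(1,0)$. Let $h\le u_x$ be that of $Y(1,1)<Y(1,0)$. The conditional indirect FNA is at most
$$
(\gamma+p_1-p_0)h+\gamma(1-h)\le\min(p_0,1-p_1)+(p_1-p_0)u_x.
$$
The right side is below the Makarov bound by $\max(p_0,1-p_1)$. In [1], the logits of $p_1$ and $p_0$ differ by $2$, so this gain is at least $1/(1+e)>0.268$. The oracle upper bound $0.797$ reported for three covariates therefore falls below $0.53$.

**The case study of [1].** For the Moving to Opportunity data, [1] estimates the indirect bounds as $[0.042,0.935]$. If neighbourhood poverty is treated as continuous, no model-agnostic method can narrow the corresponding population interval with the same covariates.

## 7 Discussion

• **Conclusion:** The direct bounds of [1] can be improved all the way to the identified set. With a continuous mediator, the indirect and total bounds cannot be improved by any model-agnostic procedure.

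• **Practical implications:** With a continuous mediator, a confidence statement that goes beyond the Makarov bounds for indirect harm must rest on a further assumption. This could be a restriction on the outcome regression, or knowledge of how $M(0)$ and $M(1)$ are paired. Independent errors alone do not suffice.

• **Limitations:** Our attainability results assume a known design, and the procedure in Theorem 5.1(b) is not constructive. The constant in Theorem 4.1(b) makes it informative only for mediators with many levels, and we do not know whether the logarithm is needed. We do not prove a matching upper bound for Theorem 5.5(c).

## Appendix A. Certifiable Bounds

For a CDF $F$ on $[0,1]$, let $F^{-1}(p)=\inf\{t\in[0,1]:F(t)\ge p\}$. For $p,t\in[0,1]$, we have $F^{-1}(p)\le t$ if and only if $p\le F(t)$. We first record the classical extremal couplings [4, 5] in a form that is measurable in any parameter.

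**Lemma A.1 (Shift couplings).** *Write $\ell=\ell(F,G)$ and $u=u(F,G)$. Every coupling of $U\sim F$ and $V\sim G$ satisfies $\ell\le\Pr(U<V)\le u$. Let $\zeta$ be uniform on $(0,1)$ and $V=G^{-1}(\zeta)$.*

1. *If $U=F^{-1}((\zeta+\ell)\bmod1)$, then $\Pr(U<V)=\ell$.*
2. *If $\delta>0$ and $U=F^{-1}((\zeta+u-\delta)\bmod1)$, then $\Pr(U<V)\ge u-\delta$.*

*Proof.* The first claim follows from $\Pr(U\le t<V)\ge F(t)-G(t)$ and $\Pr(V\le t\le U)\ge G(t)-F(t-)$.

In case 1, suppose $\zeta<1-\ell$. Then $G(U)\ge F(U)-\ell\ge\zeta$, so $V\le U$.

In case 2, suppose $\zeta>1-u+\delta$. Then $F(V-)\ge G(V)-1+u\ge\zeta-1+u$. This strictly exceeds the argument of $F^{-1}$, so $U<V$. ∎

### A.1 Models with frozen quantile bands

Let $b=1$ for the indirect FNA and $b=0$ for the total FNA. Then $U=Y(1,M(1))$ and $V=Y(b,M(0))$. Fix $P\in\mathcal P$ and an integer $B\ge2$. A *labelling* is a measurable function $j(m,x)\in[B]$. It defines the outcome mechanism
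$$
Y(a,m)=Q_{a,m,X}^{-1}\Big(\frac{j(m,X)-1+\varepsilon_Y}{B}\Big). \tag{4}
$$
The conditional law of (4) is at most $B\,Q_{a,m,X}$, so it has a $\nu$-density. Its average over the $B$ possible labels is $Q_{a,m,X}$.

When treating the lower bound, set
$$
r_1(m,x,i)=Q_{1,m,x}^{-1}\big((i-1)/B\big),\qquad r_0(m,x,i)=Q_{b,m,x}^{-1}(i/B).
$$
When treating the upper bound, exchange $(i-1)/B$ and $i/B$. In both cases, define for $a\in\{0,1\}$
$$
H_a(t\mid x)=\int\mathbf 1\{r_a(m,x,j(m,x))\le t\}\,g_a(dm\mid x),
$$
$$
\bar H_a(t\mid x)=\frac1B\sum_{i=1}^B\int\mathbf 1\{r_a(m,x,i)\le t\}\,g_a(dm\mid x).
$$
The *discrepancy* of the labelling is
$$
D_j(x)=\sum_{a=0}^1\sup_t|H_a(t\mid x)-\bar H_a(t\mid x)|.
$$

**Lemma A.2 (Pairing the mediators).** *For every labelling $j$, there is a model $S_j\in\mathcal S$ with outcome mechanism (4) and*
$$
\theta(S_j)\le\underline\theta_{\rm mak}(P)+3/B+\mathbb E D_j(X).
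$$
*With the upper-bound choice of $r_0,r_1$, there is such a model with $\theta(S_j)\ge\overline\theta_{\rm mak}(P)-3/B-\mathbb ED_j(X)$.*

*Proof.* For $p\in[0,1]$, the fraction of $i\in[B]$ with $i/B\le p$ is within $1/B$ of $p$. So is the fraction with $(i-1)/B\le p$. Hence $\bar H_1$ and $\bar H_0$ are uniformly within $1/B$ of the CDFs $F_{U\mid X}$ and $F_{V\mid X}$ under $P$.

Given $X=x$, draw $(R_1,R_0)$ from a shift coupling of $H_1(\cdot\mid x)$ and $H_0(\cdot\mid x)$. Use case 1 of Lemma A.1 for the lower bound, and case 2 with $\delta=1/B$ for the upper bound. Then draw $M(a)$ from the conditional law of $m\sim g_a(\cdot\mid x)$ given $r_a(m,x,j(m,x))=R_a$. These conditional laws can be chosen measurably in $(x,R_a)$, because the spaces are standard Borel. All draws are generated from $\varepsilon_M$, and $M(a)$ has law $g_a$ given $X$. So this defines a model in $\mathcal S$.

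For the lower bound, $R_1\le U$ and $V\le R_0$. Thus $U<V$ implies $R_1<R_0$, and $\theta(S_j)\le\mathbb E\,\ell(H_1,H_0)$.

For the upper bound, $U\le R_1$ and $R_0\le V$. Thus $R_1<R_0$ implies $U<V$, and $\theta(S_j)\ge\mathbb E\,u(H_1,H_0)-1/B$.

Both $\ell$ and $u$ are $1$-Lipschitz in each argument for the supremum norm, which gives the claims. ∎

Call a random labelling $J$ *unbiased* if it has finitely many possible values and each $J(m,x)$ is uniform on $[B]$. The models $S_J$ then form a mixture for $P$. We construct two unbiased labellings with small discrepancy.

**Lemma A.3 (Independent labels).** *Let $c(m,x)\in[N]$ be measurable, with*
$$
g_a(\{m:c(m,x)=k\}\mid x)\le\rho\quad\text{for all }a,k,x. \tag{5}
$$
*Let $J(m,x)=J_{c(m,x)}$, where $J_1,\dots,J_N$ are independent and uniform on $[B]$. Then $\mathbb E_JD_J(x)\le8\sqrt\rho$ for every $x$. If the mediator is continuous, such a function $c$ exists for every $\rho>0$.*

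*Proof.* Fix $a$ and $x$, and let $w_k$ be the mass of cell $k$. For each cell of positive mass, independently draw $m_k$ from $g_a(\cdot\mid x)$ conditioned on that cell. The variables $W_k=r_a(m_k,x,J_k)$ are independent. The sum $\sum_kw_k\mathbf 1\{W_k\le t\}$ has mean $\bar H_a(t\mid x)$, and its conditional mean given $J$ is $H_a(t\mid x)$. Jensen's inequality and symmetrisation with independent signs $\sigma_k$ give
$$
\mathbb E\sup_t|H_a-\bar H_a|\le2\,\mathbb E\sup_t\Big|\sum_k\sigma_kw_k\mathbf 1\{W_k\le t\}\Big|.
$$
Given the $W_k$, the sums on the right are partial sums in sorted order. By Doob's $L^2$ inequality, the right side is at most $4(\sum_kw_k^2)^{1/2}\le4\sqrt\rho$. Summing over $a$ proves the bound.

For a continuous mediator, take a Borel injection $\iota$ of the mediator space into $[0,1]$. Let $G_x$ be the CDF of $\iota(M)$ under $(g_0+g_1)(\cdot\mid x)/2$. It is continuous, so $G_x(\iota(M))$ is uniform under this law. Hence $c(m,x)=\max\{1,\lceil NG_x(\iota(m))\rceil\}$ satisfies (5) with $\rho=2/N$. ∎

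**Lemma A.4 (Dependent labels).** *For a finite mediator, there is an unbiased labelling $J$ that always satisfies $D_J(x)\le16\rho(x)\log_2(8/\rho(x))$ for all $x$.*

*Proof.* First fix $x$, write $\rho=\rho(x)$, and let the mediator range over $[K]$. A *fractional labelling* is a nonnegative $K\times B$ matrix $z$ with unit row sums. For each $a$, order the entries $(m,i)$ by $r_a(m,x,i)$, breaking ties arbitrarily. The $a$-*load* of a set $I$ of entries is $\sum_{(m,i)\in I}g_a(m\mid x)z_{mi}$.

For each $t$, the set $\{r_a\le t\}$ is an initial segment of order $a$. Its $a$-load is $\bar H_a(t\mid x)$ when $z\equiv1/B$, and $H_a(t\mid x)$ when $z$ is the indicator matrix of a labelling. We start from $z\equiv1/B$ and round it while controlling the loads of all initial segments.

*A rounding step.* Choose $s$ loads to preserve. Consider the polytope of fractional labellings that vanish wherever $z$ vanishes and have these $s$ loads unchanged. Replace $z$ by a random vertex with mean $z$. A vertex has at most $K+s$ nonzero entries. Every row has at least one, and a row with $k\ge2$ nonzero entries contributes $k-1\ge k/2$ to the excess over $K$. So at most $2s$ entries lie strictly between $0$ and $1$. Entries equal to $0$ or $1$ never change.

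*The first step.* Cut each order into consecutive blocks, closing a block as soon as its load reaches $\rho$. Each block has load at most $2\rho$, and each order has at most $1/\rho+1\le2/\rho$ blocks. Preserve all block loads. The load of an initial segment changes only through one partial block, so it changes by at most $2\rho$. At most $8/\rho$ fractional entries remain.

*Later steps.* Suppose that $f>0$ fractional entries remain, so that $f\ge2$. In each order, group them consecutively in eights, leaving at most seven at the end. Preserve the group loads. Then $s\le f/4$, so at most $f/2$ fractional entries remain. An initial segment contains at most seven fractional entries outside complete groups, so its load changes by at most $7\rho$.

There are at most $\log_2(8/\rho)$ later steps. The final matrix is integral, and each entry has mean $1/B$. In each order, the total change is at most
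$$
2\rho+7\rho\log_2(8/\rho)\le8\rho\log_2(8/\rho).
$$

Finally, let $\mathcal J(x)\subseteq[B]^K$ be the set of label vectors that satisfy the claimed bound at $x$. This is a measurable function of $x$ with finitely many values. We have shown that each value supports a law with uniform marginals. Draw one vector from such a law for each value, and use at $x$ the vector drawn for $\mathcal J(x)$. ∎

### A.2 Proof of Theorem 4.1

*(a)* Apply Lemma A.2 to the labelling of Lemma A.3. With (2), this shows that each certifiable bound is within $3/B+8\sqrt\rho$ of the Makarov bound. Let $B\to\infty$ and $\rho\to0$.

*(b)* Use Lemma A.4 in place of Lemma A.3, and let $B\to\infty$.

For the last claim, let $g_0=g_1$ be uniform on $[K]$ and let $\nu$ be Lebesgue measure. For the indirect FNA, $F_{U\mid X}=F_{V\mid X}$ is continuous, so $\overline\theta_{\rm mak}=1$. In any model, given $(X,\varepsilon_Y)$, the value $M(0)$ minimises $m\mapsto Y(1,m)$ with probability at least $1/K$. Such an individual is not harmed. So every mixture has value at most $1-1/K$.

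*(c)* For the direct FNA, given $(X,M(0))=(x,m)$, the outcomes $U$ and $V$ have laws $Q_{1,m,x}$ and $Q_{0,m,x}$. The displayed bounds are therefore valid. They are approached by generating $(Y(1,m),Y(0,m))$ from the shift couplings with $\zeta=\varepsilon_Y$, so they are sharp. The lower one is convex in $P$ and the upper one is concave, so they equal their envelopes.

For a binary mediator, the indirect FNA is $\mathbb E[\gamma_{01}h_{01}+\gamma_{10}h_{10}]$, where
$$
\gamma_{mm'}=\Pr(M(0)=m,M(1)=m'\mid X),\qquad h_{mm'}=\Pr(Y(1,m')<Y(1,m)\mid X).
$$
The design fixes $\gamma_{01}-\gamma_{10}$. So the comonotone pairing minimises both weights, and the countermonotone pairing maximises both. In a mixture, give every component the comonotone pairing. This keeps the observed laws and does not increase the value. The components now differ only in their outcome mechanisms, so the mixture index can be drawn from $\varepsilon_Y$. This gives a single model with law $P$ and the same value. The upper bound follows in the same way from the countermonotone pairing. ∎

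## Appendix B. Limits of Inference

We write the proofs for lower confidence bounds. Those for upper bounds follow by reversing the inequalities and using the second part of Lemma A.2.

**Lemma B.1 (Mediator cells).** *For the indirect and the total FNA, inequality (3) holds whenever some measurable $c$ satisfies (5).*

*Proof.* Draw $J$ as in Lemma A.3, and then draw $n$ observations from $S_J$. The triples $(X_i,A_i,M_i)$ follow the design and are independent of $J$. When the indices $c(M_i,X_i)$ are distinct, the outcomes use independent uniform labels. They are then conditionally independent with laws $Q_{A_i,M_i,X_i}$. By (5), two given indices coincide with probability at most $\rho$. Hence the law of the sample is within $n^2\rho/2$ of $P^n$ in total variation.

By Lemmas A.2 and A.3 and Markov's inequality,
$$
\theta(S_J)\le\underline\theta_{\rm mak}(P)+3/B+\eta
$$
except with probability at most $8\sqrt\rho/\eta$. Averaging (1) over $J$ gives (3) with the threshold raised by $3/B$. Let $B\to\infty$. ∎

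**Lemma B.2 (Covariate cells).** *Suppose that $P_X$ has no atoms, and take a mixture $(\lambda_i,S_i)$ for $P$ with value $v$. Split the covariate space into $N$ cells of mass $1/N$. Draw indices $\xi_1,\dots,\xi_N$ independently from $\lambda$, and let $S^\xi\in\mathcal S$ use the mechanisms of $S_{\xi_k}$ on cell $k$. Then*
$$
\mathbb E\,\theta(S^\xi)=v,\qquad\operatorname{Var}\theta(S^\xi)\le\frac1{4N},\qquad\mathrm{TV}\big(\mathbb E_\xi P_{S^\xi}^n,\,P^n\big)\le\frac{n^2}{2N}.
$$

*Proof.* The FNA of $S^\xi$ is a sum of $N$ independent cell contributions. Each lies in $[0,1/N]$, and their means add up to $v$. The two sample laws agree on the event that the $X_i$ lie in distinct cells. The complement has probability at most $n^2/(2N)$. ∎

**Lemma B.3 (Continuity).** *The sharp and the certifiable bounds are $2\Lambda^2$-Lipschitz on $(\mathcal P,\mathrm{TV})$.*

*Proof.* Let $P,P'$ have conditional outcome densities $q,q'$, and write $\tau(a,m,x)=\mathrm{TV}(Q_{a,m,x},Q'_{a,m,x})$. Take a mixture for $P$. In each component, keep the outcome $Y(a,m)=y$ with probability $\min\{1,q'(y)/q(y)\}$. Otherwise redraw it from the density proportional to $(q'-q)_+$. The extra randomness is absorbed into $\varepsilon_Y$. This kernel maps $Q_{a,m,x}$ to $Q'_{a,m,x}$, so we obtain a mixture for $P'$ with the same number of components.

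Averaged over the components, the probability that $Y(a,M(a'))$ is redrawn is
$$
\mathbb E\!\int\tau(a,m,X)\,g_{a'}(dm\mid X)\le\Lambda^2\,\mathbb E\,\tau(A,M,X)=\Lambda^2\,\mathrm{TV}(P,P').
$$
The value therefore changes by at most $2\Lambda^2\,\mathrm{TV}(P,P')$. Mixtures with one component give the claim for the sharp bounds. ∎

### B.1 Proof of Theorem 5.1

*(a)* Suppose that $P_X$ has no atoms. Fix $\eta>0$ and a mixture for $P$ with value at most $\underline\theta_{\rm cert}(P)+\eta$. Averaging (1) over the models in Lemma B.2 and using Chebyshev's inequality gives
$$
P^n\{\underline C\le\underline\theta_{\rm cert}(P)+2\eta\}\ge1-\alpha-\frac{n^2}{2N}-\frac1{4N\eta^2}.
$$
Let $N\to\infty$ and then $\eta\downarrow0$.

Now suppose that the mediator is continuous. For the indirect and the total FNA, apply Lemma B.1 with $\rho\to0$, let $\eta\downarrow0$, and use (2). For the direct FNA, Theorem 4.1(c) gives models with law $P$ whose FNAs approach $\underline\theta_{\rm cert}(P)$. Apply (1) to these models.

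*(b)* Identify each $P$ with its density with respect to $P_{X,A,M}\otimes\nu$. This makes $\mathcal P$ a closed convex subset of a separable $L^1$ space. By Lemma B.3, the convex function $\underline\theta_{\rm cert}$ is continuous on $\mathcal P$. Extended by $+\infty$, it is lower semicontinuous. By the Fenchel–Moreau theorem, it is therefore the supremum of its continuous affine minorants. On $\mathcal P$, each of these has the form $P\mapsto\mathbb E_Ph(O)$ with $h$ bounded and measurable.

For each rational $r$, the open sets $\{P:\mathbb E_Ph>r\}$ cover $\{\underline\theta_{\rm cert}>r\}$. By separability, countably many of them suffice. Collecting these functions over all $r$ gives one sequence $h_1,h_2,\dots$ with
$$
\underline\theta_{\rm cert}(P)=\sup_k\mathbb E_Ph_k\quad\text{for all }P\in\mathcal P.
$$
Define
$$
\underline C_n=\max_{k\le n}\Bigg\{\frac1n\sum_{i=1}^nh_k(O_i)-\|h_k\|_\infty\sqrt{\frac{2\log(2^kn/\alpha)}n}\Bigg\}.
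$$
By Hoeffding's inequality and a union bound, $P^n\{\underline C_n>\underline\theta_{\rm cert}(P)\}\le\alpha/n$. This implies (1). By the law of large numbers, $\liminf_n\underline C_n\ge\mathbb E_Ph_k$ almost surely for each $k$. Together, these two facts prove convergence in probability. ∎

### B.2 Proof of Theorem 5.3

Let $\beta=(1-\alpha)/2$ and
$$
\mathcal F_k=\big\{P\in\mathcal P:\ P^n\{\underline C_n\le\underline\theta_{\rm sharp}(P)\}\ge\beta\text{ for all }n\ge k\big\}.
$$
These sets cover the complete metric space $\mathcal P$. They are closed, by Lemma B.3, the continuity of $P\mapsto P^n$, and the right-continuity of distribution functions. By Baire's theorem, the union of their interiors is open and dense.

Fix $P\in\mathcal G$ in the interior of $\mathcal F_k$, and write $t=\underline\theta_{\rm sharp}(P)$. Choose $\gamma\in(0,1)$ so that the ball of radius $2\gamma$ around $P$ lies in $\mathcal F_k$. There is a mixture for $P$ with value $t-\Delta$, where $\Delta>0$. There is also a model $S_0$ with law $P$ and $\theta(S_0)\le t+\gamma\Delta/2$. Give these the weights $\gamma$ and $1-\gamma$. The result is a mixture for $P$ with value at most $t-\gamma\Delta/2$.

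Apply Lemma B.2 to this mixture. The distance $\mathrm{TV}(P_{S^\xi},P)$ is at most the fraction of cells not assigned to $S_0$, which tends to $\gamma$ in probability. So, with probability tending to one as $N\to\infty$,
$$
P_{S^\xi}\in\mathcal F_k\quad\text{and}\quad\underline\theta_{\rm sharp}(P_{S^\xi})\le\theta(S^\xi)\le t-\gamma\Delta/4.
$$
Fix $n\ge k$, average over $\xi$, and let $N\to\infty$. This gives
$$
P^n\{\underline C_n\le t-\gamma\Delta/4\}\ge\beta\quad\text{for all }n\ge k.
$$
Hence $\underline C_n$ does not converge to $t$ in probability. ∎

## Appendix C. Sample Sizes and Rates

We prove Theorem 5.5 and the claim in Example 5.4. Part (a) is Lemma B.1 with $c(m,x)=m$.

**Step 1: The sharp interval in Example 5.4.** Taking $M(1)=M(0)$ gives indirect FNA $0$. Let $p(m)$ be the success probability at $m$. Given $(M(0),M(1))=(m,m')$, the probability of harm is at most
$$
\min\{p(m),1-p(m')\}\le\tfrac14\mathbf 1\{p(m)=\tfrac34\}+\tfrac12\mathbf 1\{p(m')=0\}.
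$$
The right side has mean $\frac14\cdot\frac23+\frac12\cdot\frac13=\frac13$. The model in Step 2 with $\delta=0$ attains this value.

**Step 2: Perturbed models.** Write $Z=(I,W)$, where the cell $I$ is uniform on $[N]$, $N$ is even, and the position $W$ within the cell is independent of $I$. Fix a function $\kappa(W)\in[0,1]$ and a number $\delta\in[0,1/4]$. For $\sigma\in\{\pm1\}^N$, let the success probabilities at $T=0,1,2$ be
$$
0,\qquad\tfrac34+\sigma_I\delta\kappa(W),\qquad\tfrac34-\sigma_I\delta\kappa(W)
$$
in both arms. Among the $3N$ values of $(T,I)$, there are $N$ *zero* values, $N$ *high* values with probability $\frac34+\delta\kappa$, and $N$ *low* values with probability $\frac34-\delta\kappa$.

Match each high value with a zero value, and match the low values with each other. Obtain $M(1)$ from $M(0)$ by keeping $W$ and replacing $(T,I)$ with its partner. This preserves the mediator law.

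Set $Y(a,m)=\mathbf 1\{\varepsilon_Y\le p(m)\}$, where $p$ now denotes the perturbed probabilities. For one member of each low pair, use $1-\varepsilon_Y$ in place of $\varepsilon_Y$. The low probabilities are at least $1/2$, so the two outcomes of a low pair are never both zero.

The probability of harm is then $0$, $\frac34+\delta\kappa$ or $\frac14+\delta\kappa$, according to whether $M(0)$ is zero, high or low. So the resulting model $S_\sigma$ has
$$
\theta(S_\sigma)=\tfrac13+\tfrac23\,\delta\,\mathbb E\kappa(W).
$$

**Step 3: Indistinguishability.** The likelihood ratio of $P_{S_\sigma}$ with respect to $P$ is
$$
L_\sigma=1+\tfrac{16}3\big(\mathbf 1\{T=1\}-\mathbf 1\{T=2\}\big)\,\sigma_I\,\delta\kappa(W)\,(Y-\tfrac34).
$$
Therefore
$$
\mathbb E_P[L_\sigma L_{\sigma'}]=1+\frac{32\,\delta^2\,\mathbb E\kappa^2}{9N}\sum_{i=1}^N\sigma_i\sigma'_i.
$$
Average over independent uniform $\sigma,\sigma'$, using $1+v\le e^v$ and $\cosh v\le e^{v^2/2}$. This gives
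$$
1+\chi^2\big(\mathbb E_\sigma P_{S_\sigma}^n\,\big\|\,P^n\big)\le\cosh\Big(\frac{32n\delta^2}{9N}\Big)^N\le\exp\Big(\frac{512\,n^2\delta^4}{81N}\Big).
$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, any $\overline C$ that is valid for all $S_\sigma$ satisfies
$$
P^n\big\{\overline C\ge\tfrac13+\tfrac23\delta\,\mathbb E\kappa\big\}\ge1-\alpha-\tfrac12\big(e^{512n^2\delta^4/(81N)}-1\big)^{1/2}. \tag{6}
$$

**Step 4: Part (b).** For the lower bound, apply (6) with constant $W$, $\kappa=1$, $\delta=3\eta/2$ and $N=K/3$.

For the converse, we use the identity-testing theorem of [21], amplified by majority vote. For any known law $P$ on $D$ points, there is a test using $O(\sqrt D\,\epsilon^{-2}\log(2/\alpha))$ observations with two properties. It accepts with probability at least $1-\alpha$ under $P$. It rejects with probability at least $1-\alpha$ under every $P'$ with $\mathrm{TV}(P,P')\ge\epsilon$.

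Apply this test with $D=4K$ and $\epsilon=\eta/(2\Lambda^2)$. Report
$$
[\underline\theta_{\rm sharp}(P)-\eta,\ \overline\theta_{\rm sharp}(P)+\eta]
$$
if it accepts, and $[0,1]$ otherwise. If $\mathrm{TV}(P,P_S)<\epsilon$, both intervals contain $\theta(S)$ by Lemma B.3. Otherwise the test rejects with probability at least $1-\alpha$. So the bounds are model-agnostic, and under $P$ they have the stated accuracy.

**Step 5: Part (c).** Let $k$ be the smallest even integer with $k\ge n^{2/(4s+d)}$. Split $[0,1]^d$ into $N=k^d$ equal cubes, and let $W\in[0,1]^d$ be the rescaled position within a cube. Fix a nonzero $C^\infty$ function $\kappa$ with values in $[0,1]$ and compact support in $(0,1)^d$. Set $\delta=c_0k^{-s}$.

For small $c_0=c_0(s,d,\beta)$, we have $\delta\le1/4$, and every perturbation $\sigma_I\delta\kappa(W)$ has Hölder norm at most $1$. Also $n^2\delta^4/N\le c_0^4$, so the last term in (6) is at most $\beta$. Since $k\le3n^{2/(4s+d)}$,
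$$
\tfrac23\,\delta\,\mathbb E\kappa\ge c\,n^{-2s/(4s+d)}
$$
for some $c=c(s,d,\beta)>0$. The claim follows from (6). ∎
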